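# The Block-Iterative Projection Method Without Consistency: Exact Conditions on the Weights and on the Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-iterative projections (BIP) method of Aharoni and Censor converges for every sequence of weights when finitely many closed convex subsets of $\mathbb R^n$ have a common point. We study the method when they need not have one, with relaxation parameters bounded away from 2. Our sets are locally nonconical, a class that contains all polyhedra, all strictly convex sets and all sets given by finitely many convex analytic inequalities.

We first prove that any two bounded runs with the same weights and relaxation parameters differ by a convergent sequence. No condition on the weights is needed, and the sets may be displaced at each step by errors that tend to zero arbitrarily slowly. Second, given weights and relaxation parameters yield convergence on every polyhedral problem if and only if they do so on finitely many two-point problems on the real line. They then sort the sets into levels, and for locally nonconical sets every run converges to a lexicographic least squares solution, provided one exists. Third, the class of sets is exact: for any other closed convex set, adding suitable affine subspaces produces counterexamples to both the first statement and the lexicographic convergence.

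## 1. Introduction

### 1.1. Background and contributions

The convex feasibility problem asks for a common point of nonempty closed convex sets $Q_1,\dots,Q_m\subseteq\mathbb R^n$. In the BIP method of Aharoni and Censor [1], iteration $k$ moves toward an average of the projections onto these sets, with weights $w_k(i)$ and a relaxation parameter $\lambda_k$. Sequential, simultaneous and block methods are all special cases.

The convergence theorem of [1] asks nothing of the weights. If the sets have a common point and the $\lambda_k$ stay in a compact subinterval of $(0,2)$, then the iterates converge, and the limit lies in every set whose weights have an infinite sum. Censor, Reem and Zaknoon [11] drew attention to this feature and extended the theorem to continuous cutters and to certain adaptive perturbations.

Both proofs rest on Fejér monotonicity with respect to a common point. Measured data usually leave no such point, and then the iterates need not converge. The convergence theory for this *inconsistent* case, surveyed in [12], treats particular regimes, such as fixed weights or cyclic sweeps. We answer three questions about general weights.

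*What remains true for arbitrary weights?* Theorem 5.1 shows that, for locally nonconical sets, the difference of any two bounded runs converges. Thus the weights and relaxation parameters determine the asymptotic motion up to one fixed translation. Neither the initial point nor errors that tend to zero, summable or not, have any further effect. For polyhedra and for compact sets boundedness is automatic. If the sets have a common point, one run can be taken constant, and we recover the theorem of [1] for these sets, now with nonsummable errors.

*Which weights make the iterates themselves converge?* Theorem 5.2 gives a necessary and sufficient condition for convergence on all polyhedral problems. It is enough to test the problems on the real line in which one set is $\{1\}$, another is $\{0\}$, and the rest are $\mathbb R$. Weights that pass these tests arrange the sets in levels of priority. For locally nonconical sets the method then minimizes the weighted squared distances level by level, whenever this lexicographic problem has a solution. There may be any number of levels, and no rate of separation between them is required.

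*For which sets is this so?* Theorem 5.3 shows that local nonconicality is necessary as well as sufficient. This property was studied by Akemann, Shell and Weaver [2] in connection with continuous sections of linear maps.

The main tool is Lemma 5.5. It shows that the difference of two runs cannot move away from a given vector without becoming shorter than that vector. It takes the place of Fejér monotonicity, and it is proved by induction on the dimension of a subspace along which the sets are flat.

### 1.2. Paper layout

Section 2 contains notation and the definition of locally nonconical sets. Section 3 describes the algorithm and the condition on the weights. Section 4 compares our results with earlier ones. The theorems and their proofs are in Section 5.

## 2. Notation and basic definitions

Let $X:=\mathbb R^n$ with the Euclidean norm, and let $B[x,\rho]$ be the closed ball with center $x$ and radius $\rho$. Put $I:=\{1,\dots,m\}$. The sets $Q_i$, $i\in I$, are nonempty, closed and convex. We write $P_i$ for the orthogonal projection onto $Q_i$ and put $A_i:=Id-P_i$.

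A map $G:X\to X$ is *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$ for all $x,y$. Such maps are nonexpansive and are closed under convex combinations. Each $A_i$ is firmly nonexpansive and is the gradient of $\frac12\operatorname{dist}(\cdot,Q_i)^2$. The vector $A_ix$ is an outer normal to $Q_i$ at $P_ix$.

Fix $\tau\in(0,1]$. Suppose that the $G_i$ are firmly nonexpansive, $a(i)\ge0$ and $\sum_ia(i)\le2-\tau$. Then $\Psi:=Id-\sum_ia(i)G_i$ satisfies

$$\|\Psi x-\Psi y\|^2\le\|x-y\|^2-\tau\sum_{i}a(i)\|G_ix-G_iy\|^2. \tag{2.1}$$

To see this, expand the square and use $\|\sum_i a(i)g_i\|^2\le(2-\tau)\sum_i a(i)\|g_i\|^2$. In particular $\Psi$ is nonexpansive.

**Definition 2.1** (see [2]). A closed convex set $C$ is *locally nonconical* (LNC) if for all $p,p'\in C$ we have $c+\frac12(p'-p)\in C$ for every $c\in C$ sufficiently close to $p$.

The condition is automatic for a pair $p,p'$ whose midpoint is interior to $C$. The following sets are LNC.

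1. Strictly convex sets, by the preceding observation.
2. Sets $\{g\le0\}$ with $g:X\to\mathbb R$ convex and real analytic. Indeed, if $g$ is not negative at the midpoint, then it vanishes on $[p,p']$, and hence on the whole line through these points. A finite convex function that is constant on a line is constant on each parallel line.
3. Finite intersections of LNC sets, directly from the definition. This includes all polyhedra and affine subspaces, and all sets given by finitely many convex polynomial inequalities.

A circular cone in $\mathbb R^3$ is not LNC: take for $p'$ its apex and for $p$ another boundary point.

## 3. The BIP method with displaced sets

**Algorithm 3.1.**

**Input:** A point $x^0\in X$, relaxation parameters $\lambda_k\in[0,2-\tau]$, weight functions $w_k:I\to[0,1]$ with $\sum_iw_k(i)=1$, and errors $b^{k,i}\in X$ with $\lim_{k\to\infty}b^{k,i}=0$ for each $i\in I$.

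**Iterative step:** With $a_k(i):=\lambda_kw_k(i)$, put

$$x^{k+1}:=x^k+\lambda_k\Big(\sum_{i\in I}w_k(i)P_{Q_i-b^{k,i}}(x^k)-x^k\Big)=x^k-\sum_{i\in I}a_k(i)A_i(x^k+b^{k,i}). \tag{3.1}$$

We call $(a_k)$ the *control* and $(x^k)$ a *run*. A run is *exact* if all its errors vanish. Runs may also be started at a later index. For a hyperplane or a half-space, $b^{k,i}$ represents an error in the right-hand side. As in [11], put

$$\widehat I:=\Big\{i\in I\ \Big|\ \sum_ka_k(i)=\infty\Big\},\qquad \widehat Q:=\bigcap_{i\in\widehat I}Q_i,$$

where an empty intersection means $X$.

For $i\ne j$, the *two-point test* of the control is the scalar sequence

$$\theta^0:=0,\qquad\theta^{k+1}:=\theta^k+a_k(i)(1-\theta^k)-a_k(j)\theta^k. \tag{3.2}$$

It is the exact run in $\mathbb R$ for $Q_i=\{1\}$ and $Q_j=\{0\}$, all other sets being $\mathbb R$.

For an interval of integers $J=[s,t)$, write $a_J(i):=\sum_{k\in J}a_k(i)$.

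**Definition 3.2.** A control is *hierarchical* if there are a partition of $\widehat I$ into nonempty *levels* $I_1,\dots,I_r$ and numbers $\omega_i>0$, summing to 1 on each level, with the following property. Put $\Lambda_l(J):=\sum_{i\in I_l}a_J(i)$. For every $\varepsilon>0$ and all intervals $J=[s,t)$ with $s$ sufficiently large,

$$|a_J(i)-\omega_i\Lambda_l(J)|\le\varepsilon\,(1+\Lambda_l(J))\qquad(i\in I_l,\ 1\le l\le r), \tag{3.3}$$

$$\Lambda_l(J)\le\varepsilon\,(1+\Lambda_{l-1}(J))\qquad(2\le l\le r). \tag{3.4}$$

We allow $r=0$. The levels and the $\omega_i$ are determined by the control, through the limits of the ratios $a_{[0,t)}(i)/a_{[0,t)}(j)$. For a hierarchical control define

$$F_l:=\frac12\sum_{i\in I_l}\omega_i\operatorname{dist}(\cdot,Q_i)^2,\qquad S_0:=X,\qquad S_l:=\operatorname*{argmin}_{S_{l-1}}F_l,\qquad S:=S_r.$$

These sets are closed and convex. The points of $S$ are the *lexicographic least squares solutions*. If $\widehat Q\neq\emptyset$, then $S=\widehat Q$.

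**Example 3.3.** Let $\lambda_k=1$ and let $w_k(i)$ be proportional to $(k+1)^{-\alpha_i}$, where $\alpha_i\in[0,1]$ and $\min_i\alpha_i=0$. This fully simultaneous control is hierarchical. Its levels are the classes of indices with equal exponent, in increasing order of the exponent. If $\alpha_1=0$ and all other exponents are 1, then $S$ consists of the least squares solutions of $Q_2,\dots,Q_m$ under the hard constraint $Q_1$.

**Example 3.4.** Visit the sets cyclically, with a relaxation parameter that is constant during each sweep, tends to zero, and has an infinite sum. Then $|a_J(i)-a_J(j)|\le2\sup_{k\ge s}\lambda_k$. So the control is hierarchical with one level, and $S$ is the ordinary least squares solution set.

**Remark 3.5.** If all the sets are compact, then $S\ne\emptyset$. The same holds if each $Q_i$ is given by finitely many convex polynomial inequalities, and in particular for polyhedra. Indeed, by [7], a convex polynomial that is bounded below on a nonempty set of this kind attains its infimum there. Start from $\{(x,c_1,\dots,c_m)\mid c_i\in Q_i\}$ and minimize $\sum_{i\in I_l}\omega_i\|x-c_i\|^2$ successively for $l=1,\dots,r$. Each set of minimizers is described by one more convex polynomial inequality, and its projection to the variable $x$ is $S_l$.

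## 4. Related results

**(1)** The theorems of [1, 11] assume a common point. Under that assumption they cover all closed convex sets, and [11] covers continuous cutters, so our results do not contain them. The perturbations in [11] are bounded by a multiple of the squared residual, whereas ours only have to tend to zero. Lemma 5.5 is inspired by the argument, common to both papers, that traps the iterates near an accumulation point.

**(2)** In the inconsistent case, Gubin, Polyak and Raik [17] proved convergence of cyclic projections to a limit cycle when one set is bounded. Combettes [13] treated simultaneous projections with fixed weights, and Combettes and Bondon [14] added a hard constraint. These results concern stationary or periodic weights.

**(3)** Censor, Eggermont and Gordon [10] showed that strong underrelaxation of Kaczmarz's method yields least squares solutions of linear systems. De Pierro [16] conjectured extensions to convex sets, both for limit cycles and for diminishing relaxation parameters. Positive results appear in [4, 5]. Cominetti, Roshchina and Williamson [15] gave a counterexample in $\mathbb R^3$.

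For LNC sets having a least squares solution, convergence under diminishing parameters is the special case of Theorem 5.2 given by Example 3.4. The example in [15] exploits the instability of the faces of a convex set, as does our proof of Theorem 5.3.

**(4)** Meshulam [19] proved that arbitrary products of projections onto finitely many affine subspaces of $\mathbb R^n$ have bounded orbits. Bauschke and Tung [6] extended this to relaxed projections onto polyhedra, and Reem and Censor [20] studied perturbed and string-averaged versions. Their conclusion is boundedness. Theorem 5.1 adds the convergence of differences and reaches beyond polyhedra. We rederive the boundedness that we need.

**(5)** Minimization in order of priority by means of slowly vanishing weights is studied in [3, 8, 9], for more general convex functions and mostly with two levels. Convergence of the whole sequence is typically obtained there under conditions that tie the decay of the weights to the growth of the functions. Theorem 5.2 needs no such condition.

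Condition (3.3) resembles the Kushner–Clark condition of stochastic approximation [18], and averaging over short time windows is a standard device of that theory.

## 5. The convergence theorems and their proofs

**Theorem 5.1.** *Let the sets $Q_i$ be LNC, fix an arbitrary control, and suppose that some run is bounded.*

*(a) All runs are bounded. For any two runs $(x^k)$ and $(y^k)$, each with its own initial point and errors, the sequence $(y^k-x^k)$ converges.*

*(b) Let $(x^k)$ be a run, and let $(x_N^k)_{k\ge N}$ be the exact run started from $x^N$ at time $N$. Then $\sup_{k\ge N}\|x^k-x_N^k\|\to0$ as $N\to\infty$.*

*A bounded run exists if the sets are all compact, are all polyhedral, or have a common point. In the last case every run converges to a point of $\widehat Q$.*

**Theorem 5.2.** *For a control, the following are equivalent.*

*(a) Every exact run converges, in every dimension and for every family of $m$ nonempty polyhedra.*

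*(b) All the two-point tests (3.2) converge.*

*(c) The control is hierarchical.*

*If these conditions hold, the sets $Q_i$ are LNC, and $S\ne\emptyset$, then every run converges to a point of $S$.*

**Theorem 5.3.** *For a nonempty closed convex set $C\subseteq X$, the following are equivalent.*

*(a) $C$ is LNC.*

*(b) For every finite family that consists of $C$ and affine subspaces and has a common point, every run of every control converges.*

*(c) For every finite family that consists of $C$ and affine subspaces, and every hierarchical control with $S\neq\emptyset$, every exact run converges.*

The proofs use three lemmas, in which the sets $Q_i$ are assumed to be LNC.

**Lemma 5.4.** *Let $u\in X\setminus\{0\}$.*

*(a) If $A_i(x+u)=A_ix$ and $0<t<1$, then $A_iy\perp u$ for all $y$ in a neighborhood of $x+tu$.*

*(b) For every compact $K\subseteq X$ there is $\gamma>0$ with the following property. If $x\in K$, $i\in I$ and $\|A_i(x+u)-A_ix\|<\gamma$, then $A_iy\perp u$ for all $y\in B[x+\frac12u,\gamma]\cup B[x+\frac34u,\gamma]$.*

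*Proof.* (a) Put $p:=P_ix$, so that $P_i(x+u)=p+u$. The vector $A_ix$ is normal to $Q_i$ at $p$ and at $p+u$, and hence at $p+tu$. Therefore $P_i(x+tu)=p+tu$.

If $y$ is close to $x+tu$, then $c:=P_iy$ is close to $p+tu$. Apply Definition 2.1 to the pairs $(p+tu,p+u)$ and $(p+tu,p)$. It gives $c+\frac{1-t}2u\in Q_i$ and $c-\frac t2u\in Q_i$. Since $A_iy$ is normal at $c$, it is orthogonal to $u$.

(b) Otherwise, after passing to a subsequence, there are an index $i$, a number $t\in\{\frac12,\frac34\}$, and points $x_j\to x$ and $y_j\to x+tu$ with $A_i(x_j+u)-A_ix_j\to0$ and $A_iy_j\not\perp u$. This contradicts (a). ∎

We next study the recursion satisfied by a difference of runs. A *system over* a compact set $K$ consists of a control $(a_k)$, arbitrary *base points* $x^{k,i}\in K$, and arbitrary errors $b^{k,i}$. It defines the recursion

$$d^{k+1}=\Psi_k(d^k),\qquad\Psi_k(v):=v-\sum_{i\in I}a_k(i)\,G_{k,i}(v+b^{k,i}), \tag{5.1}$$

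where

$$G_{k,i}(v):=A_i(x^{k,i}+v)-A_i(x^{k,i}).$$

Each $G_{k,i}$ is firmly nonexpansive and vanishes at 0, and (2.1) applies to $\Psi_k$.

Given a linear subspace $W\subseteq X$ and $\rho>0$, call the system *$(W,\rho)$-flat* if $A_iy\perp W$ whenever $a_k(i)>0$ and $y\in B[x^{k,i},\rho]$. Every system is $(\{0\},\rho)$-flat. Consider the following statement.

> $\mathcal P(W)$: For every compact $K$ and all $\rho,\varepsilon>0$ there is $\delta>0$ such that, in every $(W,\rho)$-flat system over $K$ with errors of norm at most $\delta$, the solution of (5.1) with $d^0=0$ satisfies $\|d^k\|\le\varepsilon$ for all $k$.

**Lemma 5.5.** *Suppose that $\mathcal P(W')$ holds for every subspace $W'\supsetneq W$. Let $K$ be compact, let $\rho,\eta>0$, and let $u\in W^\perp$ satisfy $0<\|u\|\le\rho$. Then there is $\delta>0$ with the following property. In any $(W,\rho)$-flat system over $K$ with errors of norm at most $\delta$, if*

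$$\|d^0-u\|\le\delta\qquad\text{and}\qquad\|d^k\|\ge\|u\|\quad(0\le k\le N),$$

*then $\|d^k-u\|\le\eta$ for $0\le k\le N$.*

*Proof.* Take $\gamma$ from Lemma 5.4(b) and put $\mu:=\frac18\min\{\gamma,\|u\|\}$. Let

$$D_k:=\{i\in I\mid\|G_{k,i}(u)\|<\gamma\},\qquad\alpha_k:=\sum_{i\notin D_k}a_k(i).$$

Define auxiliary sequences by $p^0:=u/2$, $f^0:=0$ and

$$p^{k+1}:=p^k-\sum_{i\in I}a_k(i)G_{k,i}(p^k),$$

$$f^{k+1}:=f^k-\sum_{i\in D_k}a_k(i)\big[G_{k,i}(p^k+f^k+b^{k,i})-G_{k,i}(p^k)\big].$$

Put $v^k:=p^k+f^k$. By (2.1) we have $\|p^k\|\le\|u\|/2$. Moreover,

$$\|v^{k+1}-\Psi_k(v^k)\|=\Big\|\sum_{i\notin D_k}a_k(i)\big[G_{k,i}(v^k+b^{k,i})-G_{k,i}(p^k)\big]\Big\|\le\alpha_k(\|f^k\|+\delta). \tag{5.2}$$

In this proof, $o(1)$ denotes a quantity bounded by a function of $\delta$ that tends to 0 with $\delta$ and does not depend on the system, on $k$ or on $N$. Let $k\le N$, and assume that

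$$\|d^j-u\|\le\mu\quad\text{and}\quad\|p^j-u/2\|\le\mu\qquad(0\le j<k). \tag{5.3}$$

We show that $d^k=u+o(1)$ and $p^k=u/2+o(1)$. Once $\delta$ is so small that these two errors are at most $\min\{\mu,\eta\}$, the lemma follows by induction on $k$.

**Step 1: $f^j$ is small.** The sequence $(f^j)$ solves (5.1) for the system with base points $x^{j,i}+p^j\in K+B[0,\|u\|]$, in which the weights outside $D_j$ are replaced by zero. For $j<k$,

$$B[x^{j,i}+p^j,\mu]\subseteq B[x^{j,i},\rho]\cap B[x^{j,i}+u/2,\gamma].$$

Thus the first $k$ steps of this system are $(W+\mathbb Ru,\mu)$-flat. Setting the later weights to zero and applying $\mathcal P(W+\mathbb Ru)$ gives

$$\nu:=\max_{j\le k}\|f^j\|=o(1).$$

**Step 2: the weights $\alpha_j$ have a small sum.** Let $j<k$. For small $\delta$, both $\|p^j\|$ and $\|d^j-v^j\|$ are at most $\|u\|$. Hence (2.1) gives

$$\|p^{j+1}\|\le\|p^j\|-\frac{\tau}{2\|u\|}\sum_ia_j(i)\|G_{j,i}(p^j)\|^2,$$

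$$\|\Psi_jd^j-\Psi_jv^j\|\le\|d^j-v^j\|-\frac{\tau}{2\|u\|}\sum_ia_j(i)\|G_{j,i}(d^j+b^{j,i})-G_{j,i}(v^j+b^{j,i})\|^2.$$

If $i\notin D_j$, then the triangle inequality and (5.3) give, for small $\delta$,

$$\|G_{j,i}(p^j)\|+\|G_{j,i}(d^j+b^{j,i})-G_{j,i}(v^j+b^{j,i})\|\ge\|G_{j,i}(u)\|-\mu-\nu-2\delta\ge\gamma/2.$$

The squares of the two terms on the left therefore have sum at least $\gamma^2/8$. Put $E_j:=\|p^j\|+\|d^j-v^j\|$. Using (5.2), we obtain

$$E_{j+1}\le E_j-\alpha_j\Big(\frac{\tau\gamma^2}{16\|u\|}-\nu-\delta\Big).$$

But $E_0\le\|u\|+\delta$ and $E_k\ge\|d^k\|-\nu\ge\|u\|-\nu$. It follows that $\sum_{j<k}\alpha_j=o(1)$.

**Step 3: the direction is preserved.** Let $j<k$ and $i\in D_j$, and put $y:=x^{j,i}+v^j+b^{j,i}$. For small $\delta$, Lemma 5.4(b) shows that $A_iy$ and $A_i(y+u/4)$ are both orthogonal to $u$. By firm nonexpansiveness they are equal. Consequently,

$$\|\Psi_j(v^j+u/4)-\Psi_j(v^j)-u/4\|\le\alpha_j\|u\|/4.$$

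Put $q^j:=d^j-v^j-u/4$. The last inequality, (5.2) and the nonexpansiveness of $\Psi_j$ give

$$\|q^{j+1}\|\le\|q^j\|+\alpha_j\big(\|u\|/4+\nu+\delta\big).$$

By Step 2, $\|q^k\|\le\|u\|/4+o(1)$.

Now $d^k=p^k+q^k+u/4+f^k$. With $e:=d^k/\|d^k\|$ we have

$$\|u\|\le\langle p^k,e\rangle+\langle q^k,e\rangle+\langle u/4,e\rangle+o(1).$$

The three vectors on the right have norms at most $\|u\|/2$, $\|u\|/4+o(1)$ and $\|u\|/4$. So each inner product is within $o(1)$ of the corresponding bound, and each vector is within $o(1)$ of the corresponding multiple of $e$. Hence $\|u\|e=u+o(1)$, $p^k=u/2+o(1)$ and $q^k=u/4+o(1)$. This gives $d^k=u+o(1)$. ∎

**Lemma 5.6.** *The statement $\mathcal P(W)$ holds for every subspace $W\subseteq X$.*

*Proof.* We use downward induction on $\dim W$. If $W=X$ and $\delta\le\rho$, then $d^k=0$ for all $k$.

Let $W\ne X$. We may assume that $\varepsilon\le\rho/2$. For each $u$ in the sphere $\Sigma:=\{u\in W^\perp\mid\|u\|=\varepsilon/2\}$, let $\delta_u$ be given by Lemma 5.5 with $\eta:=\varepsilon/2$. Finitely many of the open balls with center $u$ and radius $\delta_u/2$ cover $\Sigma$. Choose $\delta\le\varepsilon$ such that $\delta\le\delta_u/4$ for each of their centers.

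Suppose that $N$ is the first index with $\|d^N\|>\varepsilon$. For $k<N$ we have $\|d^k+b^{k,i}\|\le\rho$, so flatness gives $d^k\in W^\perp$ for all $k\le N$. Also $\|d^{k+1}\|\le\|d^k\|+2\delta$ for every $k$.

Let $s$ be the smallest index such that $\|d^k\|\ge\varepsilon/2$ for all $s\le k\le N$. Then $s\geq1$, and $d^s$ is within $2\delta$ of $\Sigma$. Hence $\|d^s-u\|\le\delta_u$ for one of the centers $u$. Lemma 5.5, applied from time $s$, gives $\|d^N-u\|\le\varepsilon/2$. So $\|d^N\|\le\varepsilon$, a contradiction. ∎

**Proof of Theorem 5.1.**

**Step 1: boundedness and part (b).** Let $(x^k)$ be a bounded run with errors $b^{k,i}$, and let $(y^k)$ be a run with errors $\tilde b^{k,i}$. Then $d^k:=y^k-x^k$ solves (5.1) with the bounded base points $x^k+b^{k,i}$ and the errors $\tilde b^{k,i}-b^{k,i}\to0$.

By $\mathcal P(\{0\})$, the solution of this recursion that starts from 0 at time $N$ is uniformly small when $N$ is large. Its distance from $d^k$ is nonincreasing, so $(y^k)$ is bounded. Thus all runs are bounded. The same uniform smallness, with $\tilde b^{k,i}=0$, is statement (b).

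**Step 2: part (a).** First let both runs be exact. Then $\|d^k\|$ is nonincreasing. If it tends to 0, we are done. Otherwise $(d^k)$ has an accumulation point $u\ne0$, and $\|d^k\|\ge\|u\|$ for all $k$. Given $\eta>0$, apply Lemma 5.5 with $W=\{0\}$ and $\rho=\|u\|$, starting at a time when $d^k$ is close enough to $u$. It gives $\|d^k-u\|\le\eta$ from that time on. Hence $d^k\to u$.

For general runs, (b) shows that the tail $(y^k-x^k)_{k\ge N}$ is uniformly close to the convergent sequence $(y_N^k-x_N^k)_{k\ge N}$ when $N$ is large. So $(y^k-x^k)$ is a Cauchy sequence.

**Step 3: the three special cases.** Suppose that all the sets lie in $B[0,R]$. Since $|1-\lambda_k|\le1-\tau\lambda_k/2$, an exact run satisfies $\|x^{k+1}\|\le(1-\tau\lambda_k/2)\|x^k\|+\lambda_kR$. Hence $\|x^k\|\le\max\{\|x^0\|,2R/\tau\}$.

Suppose that the sets are polyhedra. Then $P_ix$ is the projection of $x$ onto the affine hull $E$ of one of the finitely many faces of $Q_i$. Writing $E=L_E+e_E$ with $L_E$ a linear subspace, we get $A_ix=(Id-P_{L_E})(x-e_E)$.

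Let $(x^k)$ be the exact run from 0, and let $t>0$. Then $(tx^k)$ solves (5.1) for the finite family of subspaces $L_E$, indexed by the pairs $(i,E)$. The base points are 0, the errors are $-te_E$, and the weight $a_k(i)$ is given to the pair in use at time $k$. For small $t$, Lemma 5.6 gives $\|tx^k\|\le1$ for all $k$.

Finally, a common point of the sets is a constant exact run. So in this case all runs converge, by (a). For an exact run, (2.1) gives $\sum_k\sum_ia_k(i)\|A_ix^k\|^2<\infty$, and therefore its limit lies in $\widehat Q$. By (b), and since $\widehat Q$ is closed, the same holds for every run. ∎

**Proof of Theorem 5.2.**

**Step 1: (a) implies (b), and (b) implies (c).** The first implication is immediate. Assume (b), and fix distinct $i,j\in\widehat I$. Let $\theta$ be the limit of their test, and put $\varepsilon_s:=\sup_{k\ge s}|\theta^k-\theta|$. Summing (3.2) over $J=[s,t)$ gives

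$$\big|a_J(i)-\theta\,(a_J(i)+a_J(j))\big|\le\varepsilon_s\big(2+a_J(i)+a_J(j)\big). \tag{5.4}$$

Letting first $t\to\infty$ and then $s\to\infty$, we find that

$$\frac{a_{[0,t)}(i)}{a_{[0,t)}(i)+a_{[0,t)}(j)}\to\theta .$$

So every ratio $a_{[0,t)}(i)/a_{[0,t)}(j)$ has a limit in $[0,\infty]$. Put two indices in the same level when this limit is positive and finite, and order the levels by decreasing growth. For $i\in I_l$ let $\omega_i:=\lim_ta_{[0,t)}(i)/\Lambda_l([0,t))$.

If $i,j\in I_l$, then $\theta=\omega_i/(\omega_i+\omega_j)$. Multiplying (5.4) by $\omega_i+\omega_j$ and summing over $j\in I_l\setminus\{i\}$ gives (3.3). If $i\in I_l$ and $j\in I_{l-1}$, then $\theta=0$, and (5.4) gives (3.4).

It remains to prove the last assertion of the theorem. By Remark 3.5, this assertion also shows that (c) implies (a).

**Step 2: an induction on the levels.** Put

$$\Phi^l_k:=Id-\sum_{i\in I_1\cup\dots\cup I_l}a_k(i)A_i,\qquad\Phi^l_{t,s}:=\Phi^l_{t-1}\circ\dots\circ\Phi^l_s.$$

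These maps are nonexpansive. A sequence $x^k=\Phi^l_{k,s}x^s$ will be called an *$l$-run*. We prove the following stability and attraction statements for $1\le l\le r$.

> $(\mathrm{St}_l)$ For every $z\in S_l$, we have $\sup_{t\ge s}\|\Phi^l_{t,s}z-z\|\to0$ as $s\to\infty$.
>
> $(\mathrm{At}_l)$ For all $R,\varepsilon>0$ there is $T$ such that, for all large $s$, we have $\operatorname{dist}(\Phi^l_{t,s}x,S_l)\le\varepsilon$ whenever $\|x\|\le R$ and $\Lambda_l([s,t))\ge T$.

By nonexpansiveness, it suffices to check $(\mathrm{St}_l)$ on a dense subset of $S_l$, and it then holds uniformly on bounded subsets of $S_l$. The statement $(\mathrm{St}_0)$ is trivial, because $\Phi^0_k=Id$. Fix $l\geq 1$. If $l\ge2$, assume $(\mathrm{St}_{l-1})$ and $(\mathrm{At}_{l-1})$.

**Step 3: one time window.** Fix $z\in S_l$, $R>0$ and $0<h\le\tau/2$. A *window* is an interval $J=[s,t)$ in which $t$ is the first index with $\Lambda:=\Lambda_l(J)\ge h$. Thus $h\le\Lambda\le2-\tau/2$. If $l\ge2$, then (3.4) shows that $\Lambda=h+o(1)$ and $\Lambda_{l-1}(J)\to\infty$ as $s\to\infty$.

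Consider an $l$-run on $J$ with $\|x^s\|\le R$. Below, the constants in $O(\cdot)$ do not depend on $h$, $s$ or the run. The terms $o(1)$ tend to 0 as $s\to\infty$ for fixed $h$, uniformly over these runs. We take $s$ so large that they are at most $h^2\le h\Lambda$.

Put $z^k:=\Phi^{l-1}_{k,s}z$, so that $z^k=z+o(1)$. Since $\Phi^l_k$ is nonexpansive,

$$\|x^{k+1}-z^{k+1}\|\le\|x^k-z^k\|+\sum_{i\in I_l}a_k(i)\|A_iz^k\|.$$

So on $J$ the run stays in a ball that depends only on $R$ and $z$. Let $M$ bound all the $\|A_i\|$ on this ball. Write

$$x^{k+1}=\Phi^{l-1}_kx^k-g^k,\qquad g^k:=\sum_{i\in I_l}a_k(i)A_ix^k.$$

Then

$$\|x^k-\Phi^{l-1}_{k,s}x^s\|\le M\Lambda_l([s,k))\qquad(s\le k\le t). \tag{5.5}$$

Call a point *prepared* if its distance from $S_{l-1}$ is at most $(M+1)h$. For $l=1$ every point is prepared. For $l\ge2$, (5.5) and $(\mathrm{At}_{l-1})$ show that $x^t$ is prepared when $s$ is large.

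Assume now that $x^s$ is prepared. Apply $(\mathrm{St}_{l-1})$ at the point of $S_{l-1}$ nearest to $x^s$. Together with (5.5), this gives

$$x^k=x^s+O(h)\qquad(s\le k<t), \tag{5.6}$$

and for $l\ge2$ this also holds at $k=t$. By (5.6) and (3.3),

$$\sum_{k\in J}g^k=\Lambda\nabla F_l(x^s)+O(h\Lambda). \tag{5.7}$$

Put $\Gamma:=\langle\nabla F_l(x^s),x^s-z\rangle$. Convexity and preparedness give

$$\Gamma\ge F_l(x^s)-F_l(z)\ge-O(h).$$

If $l=1$, then $x^t=x^s-\sum_{k\in J}g^k$. Also $\nabla F_1(z)=0$, so $\|\nabla F_1(x^s)\|^2\le\Gamma$ by firm nonexpansiveness. Hence (5.7) gives

$$\|x^t-z\|^2\le\|x^s-z\|^2-\Lambda(2-\Lambda)\Gamma+O(h\Lambda).$$

If $l\ge2$, then the nonexpansiveness of $\Phi_k^{l-1}$ gives

$$\|x^{k+1}-z^{k+1}\|^2\le\|x^k-z^k\|^2-2\langle g^k,x^{k+1}-z^{k+1}\rangle.$$

Here $x^{k+1}-z^{k+1}=x^s-z+O(h)$ and $\sum_{k\in J}\|g^k\|\le M\Lambda$. Summing over $J$ and using (5.7), we get

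$$\|x^t-z\|^2\le\|x^s-z\|^2-2\Lambda\Gamma+O(h\Lambda).$$

In both cases,

$$\|x^t-z\|^2\le\|x^s-z\|^2-\tfrac\tau2\Lambda\big(F_l(x^s)-F_l(z)\big)+O(h\Lambda)\le\|x^s-z\|^2+O(h). \tag{5.8}$$

Let $\varepsilon>0$. By compactness there is $c>0$ such that $F_l(x)-F_l(z)\ge c$ whenever $\|x\|\le R$, $\operatorname{dist}(x,S_l)\ge\varepsilon$ and $\operatorname{dist}(x,S_{l-1})\le c$. So if $h$ is small, $s$ is large and $x^s$ is prepared, then

$$\operatorname{dist}(x^s,S_l)\ge\varepsilon\quad\Longrightarrow\quad\|x^t-z\|^2\le\|x^s-z\|^2-\tau ch/4. \tag{5.9}$$

**Step 4: proof of $(\mathrm{St}_l)$.** Let $z$ be in the relative interior of $S_l$, and let $L$ be the span of $S_l-S_l$.

For $j\le l$, the function $F_j$ is constant on the convex set $S_l$. Thus, for $x,y\in S_l$,

$$\sum_{i\in I_j}\omega_i\|A_ix-A_iy\|^2\le\langle\nabla F_j(x)-\nabla F_j(y),x-y\rangle=0.$$

So each $A_i$ with $i\in I_1\cup\dots\cup I_l$ is constant on $S_l$. Choose a basis of $L$ consisting of vectors $u$ with $z\pm u\in S_l$, and apply Lemma 5.4(a) to the segments $[z-u,z+u]$. We obtain $\rho>0$ such that all these $A_i$ take values in $L^\perp$ on $B[z,\rho]$.

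Let $0<\varepsilon<\rho/3$ and $R:=\|z\|+\rho$. Start an $l$-run from $z$ at a late time, and divide the subsequent times into consecutive windows. As long as the run remains in $B[z,\rho]$, it remains in $z+L^\perp$, where $\operatorname{dist}(x,S_l)=\|x-z\|$.

Take $h$ small, and suppose that a window starts at a prepared point of $(z+L^\perp)\cap B[z,2\varepsilon]$. By (5.6), its iterates lie in $B[z,3\varepsilon]$. Its endpoint is prepared and lies in $z+L^\perp$. The endpoint also lies in $B[z,2\varepsilon]$: this follows from (5.9) if $\|x^s-z\|\ge\varepsilon$, and from (5.8) otherwise. By induction the run never leaves $B[z,3\varepsilon]$. This proves $(\mathrm{St}_l)$.

**Step 5: proof of $(\mathrm{At}_l)$.** By $(\mathrm{St}_l)$ and nonexpansiveness, all $l$-runs that start in a given ball at late times remain in one larger ball. Apply Step 3 with the radius of that ball.

From the second window on, the initial points are prepared. By (5.9), within a bounded number of windows the run comes within $\varepsilon$ of $S_l$. Each window has $\Lambda\le2$, so this takes a bounded amount of level-$l$ weight. Afterwards the run stays within $2\varepsilon$ of $S_l$, by the uniform form of $(\mathrm{St}_l)$. This completes the induction.

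**Step 6: convergence.** By $(\mathrm{St}_r)$ and $(\mathrm{At}_r)$, every $r$-run is bounded and has an accumulation point $z\in S$. The inequality

$$\|x^t-z\|\le\|x^s-z\|+\|\Phi^r_{t,s}z-z\|$$

then shows that it converges to $z$. For $r=0$ this is trivial.

An exact run also uses the indices outside $\widehat I$, whose weights are summable. By nonexpansiveness of the full step, its distance from an $r$-run $(\tilde x^k)$ grows by at most $\sum_{i\notin\widehat I}a_k(i)\|A_i\tilde x^k\|$ at step $k$. So it is bounded. Its distance from the $r$-run started from $x^N$ at time $N$ is at most

$$\sum_{k\ge N}\sum_{i\notin\widehat I}a_k(i)\|A_ix^k\|,$$

which tends to 0 as $N\to\infty$. Hence every exact run converges to a point of the closed set $S$. By Theorem 5.1(b), so does every run. ∎

**Proof of Theorem 5.3.** Affine subspaces are LNC, so (a) implies (b) and (c) by Theorems 5.1 and 5.2.

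Suppose that $C$ is not LNC. Then there are $p,p'\in C$ and $c_j\in C$ such that $c_j\to p$ and $c_j+u/2\notin C$, where $u:=p'-p\neq0$. Put

$$\ell:=p+\mathbb Ru,\qquad\ell_j:=c_j+\mathbb Ru.$$

The set $C\cap\ell_j$ contains $c_j$. By convexity it is contained in $\{c_j+tu\mid t<1/2\}$. Discarding finitely many $j$, we may assume that

$$\operatorname{dist}(p',C\cap\ell_j)\ge\|u\|/3.$$

We take $\lambda_k=1$ throughout. We use the theorem of [1] in the following form: with constant positive weights and no errors, the iterates for closed convex sets having a common point converge to such a point.

**Step 1: (b) fails.** Take the sets $C$, $\ell$ and $\{p'\}$, which all contain $p'$. In stage $j$, give weight $1/2$ to each of $C$ and $\ell$, and use the error $p-c_j$ to displace $\ell$ to $\ell_j$. The iterates approach a point of $C\cap\ell_j$. Continue until their distance from $p'$ exceeds $\|u\|/4$, and then project once onto $\{p'\}$.

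The errors tend to zero, and the run does not converge. Since $p'$ is a constant exact run, the conclusion of Theorem 5.1(a) fails as well.

**Step 2: (c) fails.** Let $q_1,\dots,q_n$ be the vertices of a simplex in the hyperplane $p+u^\perp$ with barycenter $p$. Take

$$Q_i:=q_i+\mathbb Ru\quad(1\le i\le n),\qquad Q_{n+1}:=C,\qquad Q_{n+2}:=\{p'\}.$$

For large $j$, the line $\ell_j$ meets this hyperplane at a point with positive barycentric coordinates $\beta_j(i)$, and $\beta_j(i)\to1/n$. Moreover,

$$\sum_{i\le n}\beta_j(i)P_i=P_{\ell_j},\qquad\frac1n\sum_{i\le n}P_i=P_\ell .$$

Stage $j$ has two phases, both without errors.

- In the first phase use the weights $\big(\frac12\beta_j(1),\dots,\frac12\beta_j(n),\frac12,0\big)$. This is the method for $\ell_j$ and $C$. Continue until the distance from $p'$ exceeds $\|u\|/4$.
- In the second phase give weight $1/j$ to $Q_{n+2}$, and give the weights $(1-\frac1j)\big(\frac1{2n},\dots,\frac1{2n},\frac12\big)$ to the other sets. This is the method for $\ell$, $C$ and $\{p'\}$. Continue for at least $j$ steps, and until the distance from $p'$ is below $1/j$.

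The weights converge to $\big(\frac1{2n},\dots,\frac1{2n},\frac12,0\big)$, and $\sum_kw_k(n+2)=\infty$. Thus the control is hierarchical, with levels $\{1,\dots,n+1\}$ and $\{n+2\}$. We have $S_1=C\cap\ell$ and $S=\{p'\}$, but the run does not converge. ∎

**Example 5.7.** For general convex sets, Theorem 5.1(a) can fail even for exact runs. In $\mathbb R^2\times\mathbb R^2$ let

$$C:=\operatorname{conv}\{(s,\pm s)\mid\|s\|=1\}.$$

For a unit vector $s$, the slice of $C$ over $s$ is $\{s\}\times[-s,s]$. Add three planes $\{q_i\}\times\mathbb R^2$, where the triangle $q_1q_2q_3$ contains the unit disc. As in the last proof, suitable weights produce the average of the projections onto $C$ and onto $\{s\}\times\mathbb R^2$.

Choose unit vectors $s_j$ that go around the circle infinitely often with $\sum_j\|s_j-s_{j-1}\|^2\le1/32$. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1/4$. Start from $(s_0,s_0)$ and put $t_0:=1$. In stage $j$, use the weights for $s_j$ until the iterate is within $\varepsilon_j$ of its limit $(s_j,t_js_j)$. Fejér monotonicity with respect to $(s_j,s_j)$ gives

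$$1-t_j\le\big((1-t_{j-1})^2+2\|s_j-s_{j-1}\|^2\big)^{1/2}+\varepsilon_{j-1}.$$

By induction, $t_j\ge1/2$. The run from $(s_0,-s_0)$ is the mirror image of this one. Both runs are bounded. At the end of stage $j$ their difference is within $2\varepsilon_j$ of $(0,2t_js_j)$, so it does not converge.

**Remark 5.8.** Errors $e^k$ with $\sum_k\|e^k\|<\infty$ may be added to the right-hand side of (3.1). By nonexpansiveness, the resulting sequence stays within $\sum_{k\ge N}\|e^k\|$ of a run from time $N$ on. So the convergence conclusions of Theorems 5.1 and 5.2 persist.

**Remark 5.9.** Unlike the theorem of [11], Theorem 5.2 does not extend from projections to all continuous cutters, even piecewise affine ones. On $\mathbb R$, let

$$T_1x:=x-P_{[-1,1]}(x-2),\qquad T_2x:=x-P_{[-1,1]}(x+2).$$

These maps are firmly nonexpansive and have fixed points, so they are continuous cutters. On $[-1,1]$, the iteration with $\lambda_k=1$ reads $x^{k+1}=x^k+w_k(1)-w_k(2)$. It can oscillate between $-1/2$ and $1/2$ while $w_k\to(\frac12,\frac12)$.

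**Remark 5.10.** Our proofs use compactness in Lemmas 5.4 and 5.6 and induction on the dimension. They give no rates of convergence and do not apply in infinite-dimensional spaces. We also leave open the behavior of the runs of a hierarchical control when $S$ is empty.
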